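# Adaptive Seed Selection in Incentivized Social Advertising: A (1/2 − ε)-Approximation for Arbitrary Seed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized social advertising, one budget pays both for the seeds who endorse an ad and for the engagements they trigger. Only the second payment is revenue for the platform, which therefore maximizes the expected minimum of the spread and the budget left after seeding. Tang and Yuan (2021a) obtained the ratio $(1-e^{-1/2})/4\approx0.098$ for the non-adaptive problem. Their adaptive ratio is at most this value, and it vanishes as the largest seed cost approaches the budget. We give a $(1/2-\epsilon)$-approximate adaptive policy for arbitrary costs, running in polynomial time for each fixed $\epsilon$. The main step is to show that a greedy policy reaches this ratio if it may be overridden a constant number of times. We also obtain $1-1/e-\epsilon$ for the non-adaptive problem, and a ratio tending to $1-1/e$ for the adaptive problem with large budgets. In these two cases $1-1/e$ is optimal unless NP = RP.

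## 1. Introduction

A platform running a social advertising campaign pays some users, called seeds, to endorse an ad. The ad then spreads from user to user, and the advertiser is charged for each engagement. Both expenses come from one budget $B$. With the cost per engagement normalized to one, a seed set $S$ of cost $c(S)$ that generates $g(S,\Phi)$ engagements earns the platform

$$f(S,\Phi)=\min\{g(S,\Phi),\,B-c(S)\}.$$

Tang and Yuan (2021a) introduced this objective. Their non-adaptive ratio is $(1-e^{-1/2})/4$, or $(1-1/e)/2$ when propagation is deterministic. When the platform observes each cascade before choosing the next seed, their ratio is

$$\min\Big\{\frac12,\,1-\frac CB\Big\}\cdot\frac{1-e^{-C/B}}2,\qquad C=\max\Big\{\max_v c(v),\,\frac B2\Big\}.$$

This is always below $0.099$, and a single expensive user drives it to zero.

The adaptive problem has two difficulties. First, an optimal policy divides the budget between seeds and engagements differently in different realizations, so there is no single division to guess. Second, its most valuable seeds depend on earlier observations, so they cannot be enumerated in advance.

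**Our Results.** Let $n$ be the number of users. All guarantees are in expectation and include the errors of sampling. The budget is respected in every realization.

- Our main result is a $(1/2-\epsilon)$-approximation against the optimal adaptive policy, with no assumption on the sizes of the costs or cascades (Theorem 3). It runs in time $n^{\mathrm{poly}(1/\epsilon)}$. The same ratio follows for adaptive influence maximization under a hard knapsack constraint. The analysis also shows that the better of plain greedy and a single seed achieves $1/8$ for arbitrary costs.
- For the non-adaptive problem we obtain $1-1/e-\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$, together with matching hardness (Theorems 1 and 2).
- When individual costs and cascades are small relative to $B$, we obtain an adaptive ratio tending to $1-1/e$, which is again optimal (Theorem 4).

We do not close the gap between $1/2$ and $1-1/e$ for the general adaptive problem.

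## 2. Related Work

**Influence Maximization and Social Advertising.** Under a cardinality constraint, greedy seeding achieves $1-1/e-\epsilon$ both non-adaptively (Kempe et al. 2003) and adaptively (Golovin and Krause 2011). With unequal costs and a hard budget, the usual combination of adaptive greedy and a singleton gives $(1-1/e)/2$; see Yuan and Tang (2017). Aslay et al. (2017) and Han et al. (2021) study incentivized advertising with a budget constraint on expected payments.

The closest work is Tang and Yuan (2021a), whose model we use unchanged. We quote the ratios of their arXiv version and know of no later improvement. A recent lower bound of $1+\varphi\approx2.618$ on the adaptivity gap of influence maximization (de Azevedo and Hennebelle 2026) implies that no fixed seed set can match our adaptive guarantee.

**Submodular Optimization and Optimal Stopping.** Partial enumeration gives $1-1/e$ under a knapsack constraint (Khuller et al. 1999, Sviridenko 2004), and our overrides play its role in the adaptive setting. The factor two comes from a charging argument in the spirit of Fisher et al. (1978). Lemma 2(b) is a version, for our objective, of the policywise submodularity of Tang and Yuan (2021b), which weakens a notion of Fujii and Kashima (2016).

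To decide when to override greedy, we use the expansion for optimal stopping of Chen and Goldberg (2018). We claim no novelty for that technique or for applying it repeatedly. The new ingredient is Lemma 3, which shows that few overrides suffice.

## 3. Preliminaries and Problem Statement

### 3.1. Engagement Propagation Model

The network is a directed graph $G=(\mathcal V,\mathcal E)$ with $n\ge2$ users. Under the independent cascade model, each edge is live independently with a known probability. The random realization $\Phi$ records which edges are live. The spread $g(S,\phi)$ counts the users reachable from $S$ along live edges of $\phi$, including $S$ itself. It is monotone and submodular in $S$.

### 3.2. Business Model

Each user has an incentive $c(v)>0$, and $c(S)=\sum_{v\in S}c(v)$. We assume $c_{\min}=\min_vc(v)<B$, since otherwise no revenue is possible. Put $\mu=\min\{1,B-c_{\min}\}$. The cheapest user alone always earns at least $\mu$, and

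$$0\le f(S,\phi)\le n\mu\qquad\text{whenever }c(S)\le B.\tag{1}$$

Running times count arithmetic operations.

### 3.3. Non-adaptive Seed Selection Problem

The task is to maximize $f_{exp}(S)=\mathbb E[f(S,\Phi)]$ subject to $c(S)\le B$. We write $S^*$ for an optimal set.

### 3.4. Adaptive Seed Selection Problem

A policy $\pi$ selects seeds one at a time and spends at most $B$ on them. After each selection it observes the status of every edge leaving an engaged user. Let $f_{avg}(\pi)$ be its expected revenue and let $\mathrm{OPT}=\max_\pi f_{avg}(\pi)$. Then $\mu\le\mathrm{OPT}\le n\mu$.

If $A$ is the engaged set, no live edge goes from $A$ to $\mathcal V\setminus A$, and the edges of $G-A$ still have their prior distribution. The campaign is therefore a Markov decision process with *state* $s=(A,b)$, where $b=B-c(S)$. The revenue at $s$ is $f(s)=\min\{|A|,b\}$.

Let $A\oplus v$ be the random set consisting of $A$ and the users reachable from $v$ along live edges of $G-A$. For $v\in A$ it equals $A$. Selecting $v$ leads to the state $s\oplus v=(A\oplus v,\,b-c(v))$.

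## 4. Non-Adaptive Seed Selection Problem

### 4.1. Warming Up: An Approximately Known Remaining Budget

As in Tang and Yuan (2021a), we truncate the spread. For $0<y\le B$, the function $l_y(S)=\mathbb E[\min\{g(S,\Phi),y\}]$ is monotone and submodular. Consider the problem

> **P(y):** maximize $l_y(S)$ subject to $c(S)\le B-y$.

Sviridenko (2004) finds a $(1-1/e)$-approximate maximizer of any nonnegative monotone submodular function under a knapsack constraint, using $O(n^5)$ evaluations. Let $S_y$ be its output on P(y). It is enough to know the *remaining* budget of $S^*$ approximately.

**Lemma 1.** *Let $y^*=\min\{n,B-c(S^*)\}$. If $y\le y^*\le(1+\epsilon)y$, then $f_{exp}(S_y)\ge\frac{1-1/e}{1+\epsilon}f_{exp}(S^*)$.*

*Proof:* The set $S^*$ is feasible for P(y), and $B-c(S_y)\ge y$. Hence

$$f_{exp}(S_y)\ge l_y(S_y)\ge(1-1/e)\,l_y(S^*)\ge\frac{1-1/e}{1+\epsilon}\,l_{y^*}(S^*).$$

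Finally, $l_{y^*}(S^*)=f_{exp}(S^*)$ because $g\le n$. □

### 4.2. Solving the General Problem

> **Algorithm 1.**
> 1. Replace the prior by the empirical distribution of $O(n^2\epsilon^{-2}(n+\log(1/\epsilon)))$ sampled realizations.
> 2. Compute $S_y$ for every $y=\mu(1+\epsilon)^i\le\min\{n\mu,B\}$, $i=0,1,\dots$
> 3. Return the computed set with the largest empirical revenue.

**Theorem 1.** *The non-adaptive problem has a $(1-1/e-\epsilon)$-approximation running in time $\mathrm{poly}(n,1/\epsilon)$.*

*Proof:* Under any distribution of realizations, an optimal set earns at least $\mu$ and is nonempty. Thus $\mu\le y^*\le\min\{n\mu,B\}$, and Lemma 1 applies to some grid point under the empirical distribution.

By (1), Hoeffding's inequality and a union bound, all affordable sets have empirical revenue within $\epsilon\mu$ of their expected revenue, with probability at least $1-\epsilon$. The ratio is therefore $1-1/e-O(\epsilon)$, and we rescale $\epsilon$. □

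### 4.3. A Matching Hardness Bound

**Theorem 2.** *Fix $\epsilon,\delta>0$. Unless NP = RP, neither the non-adaptive nor the adaptive problem has a polynomial-time $(1-1/e+\epsilon)$-approximation. This holds even when propagation is deterministic and all costs and spreads are at most $\delta B$.*

*Proof:* Put $\xi=\epsilon/3$. Given a set system on $m$ elements and an integer $q$, it is NP-hard to distinguish the following cases (Feige 1998): some $q$ sets cover every element, or any $q$ sets cover at most $(1-1/e+\xi)m$ elements. We may assume $q\ge1/\delta$, since smaller $q$ can be handled by enumeration.

Create one user per set and $d=\lceil q/\xi\rceil$ users per element. Join each set to all copies of its elements by edges of probability one. Give every user cost $n$, and let $B=(q+1)n$. All costs and spreads are at most $n\le\delta B$. At most $q$ seeds earn exactly their spread, and more seeds earn at most zero.

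In the first case the optimum lies in $[dm,2dm]$. In the second, every seed set earns at most $(1-1/e+2\xi)dm$. In the first case, a $(1-1/e+3\xi)$-approximation exceeds this threshold with probability at least $\xi/2$, which gives NP = RP. Adaptivity makes no difference, because there is only one realization. □

## 5. Adaptive Seed Selection Problem

For $A\subseteq\mathcal V$ and $\beta\ge0$, let $W(A,\beta)$ be the optimal expected final revenue from the state $(A,\beta)$. It is nondecreasing in $\beta$ and at most $\beta$, and $W(\emptyset,B)=\mathrm{OPT}$. With $Q(u\mid A,\beta)=\mathbb E[W(A\oplus u,\beta)]$, the Bellman equation is

$$W(A,\beta)=\max\Big\{\min\{|A|,\beta\},\ \max_{u\notin A,\ c(u)\le\beta}Q\big(u\mid A,\beta-c(u)\big)\Big\}.\tag{2}$$

For any real $\beta$, define

$$\begin{aligned}\Delta(u\mid A,\beta)&=\mathbb E\big[\min\{|A\oplus u|,\beta\}\big]-\min\{|A|,\beta\}\\&=\mathbb E\big[\min\{|A\oplus u|-|A|,\ (\beta-|A|)^+\}\big].\end{aligned}\tag{3}$$

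At a state $s=(A,b)$, put $r_s(v)=\Delta(v\mid A,b-c(v))$. Call $v$ *useful* if $r_s(v)>0$, that is, if $v\notin A$ and $c(v)<b-|A|$. Selecting a useful user never lowers the revenue and raises it by $r_s(v)$ in expectation. So a policy that selects only useful users earns, in expectation, the sum of the values $r_s(v)$ of its selections.

### 5.1. Design of the Adaptive Policy

**The greedy rule.** Given $\theta>0$, the *score* of $v$ at $s$ is $\min\{\theta,r_s(v)\}/c(v)$. A *$(\theta,\eta)$-greedy rule* $\gamma$ chooses, at each state that has a useful user, a useful user $\gamma(s)$ whose score is at least $1-\eta$ times the maximum.

Such a rule can be built from one sample drawn in advance. For a useful user, the random variable with mean $r_s(v)$ lies in an interval of the form $[z,nz]$ with $z>0$, and there are at most $4^n$ reachable states. By Hoeffding's inequality, $O(n^2\eta^{-2}(n+\log(1/\epsilon)))$ realizations estimate all scores to relative error $\eta/2$, with probability at least $1-\epsilon$. Maximizing the estimated score is then a deterministic $(\theta,\eta)$-greedy rule.

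**Stages.** A *stage* follows $\gamma$ up to a stopping time and then makes one free choice, which is to select any useful user or nobody. An *$h$-stage policy* performs $h$ stages and stops. Its decisions may depend on all states visited so far.

Fix $\epsilon\in(0,1/2)$ and a guess $L$ of OPT, and set

$$\theta=\epsilon L,\qquad\eta=\epsilon,\qquad H=\lceil\epsilon^{-2}\rceil,\qquad k=\lceil6H/\epsilon\rceil.$$

We define a proxy $U_h(s)$ for the additional revenue obtainable from $s$ in $h$ stages. Let $U_0=0$. For $h\ge1$, the value of the free choice is

$$D_h(s)=\max\Big\{U_{h-1}(s),\ \max_{u\text{ useful}}\big(r_s(u)+\mathbb E[U_{h-1}(s\oplus u)]\big)\Big\}.\tag{4}$$

Let $s=s_0,s_1,\dots,s_n$ be the random path of $\gamma$. Once no user is useful, the path stays constant and earns zero. Following Chen and Goldberg (2018), define

$$P^0_t=\sum_{i<t}r_{s_i}(\gamma(s_i))+D_h(s_t),\qquad P^{j+1}_t=P^j_t-\mathbb E\Big[\max_{0\le i\le n}P^j_i\ \Big|\ s_0,\dots,s_t\Big],\tag{5}$$

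and let $U_h(s)=P^0_0-P^k_0$. The policy estimates these quantities by replacing each expectation with an average over a second sample, as described in Section 7.3.

> **Algorithm 2 (policy $\pi^L$).** For $h=H,H-1,\dots,1$:
> 1. Let $s_0$ be the current state. Follow $\gamma$ until the first $t$ at which the estimate of $P^k_t$ is at least $-3L/k$, or until $t=n$.
> 2. Take the option with the largest estimated value in (4) at $s_t$.

The final policy builds $\pi^L$ for each $L=2^i\mu$ with $0\le i\le\lceil\log_2n\rceil$. It evaluates these candidates on simulated campaigns and runs the best one.

### 5.2. Performance Analysis

The analysis uses three lemmas, proved in the appendix. The first says that earlier engagements cannot increase the revenue still obtainable, and that a free seed cannot decrease the total.

**Lemma 2.** *Let $A\subseteq A'$, $\beta\ge0$ and $u,v\in\mathcal V$.*

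*(a) $\Delta(u\mid A',\beta)\le\Delta(u\mid A,\beta)$.*

*(b) $W(A',\beta)-\min\{|A'|,\beta\}\le W(A,\beta)-\min\{|A|,\beta\}$. In particular,*

$$Q(u\mid A,\beta)\le W(A,\beta)+\Delta(u\mid A,\beta),\tag{6}$$

*and $W(s)-f(s)\le\mathrm{OPT}$ at every reachable state $s$.*

*(c) $W(A,\beta)\le\mathbb E[W(A\oplus v,\beta)]$ and $Q(u\mid A,\beta)\le\mathbb E[Q(u\mid A\oplus v,\beta)]$.*

The second lemma is the central one.

**Lemma 3.** *Let $\theta>0$ and $\epsilon,\eta\in(0,1)$, and let $\gamma$ be a $(\theta,\eta)$-greedy rule. Put*

$$\kappa=\frac1{(1-\epsilon)(1-\eta)},\qquad K=\lceil\log_2(1+\epsilon^{-2})\rceil.$$

*There is a policy $\pi^\circ$, depending only on the states visited, each of whose selections is either $\gamma(s)$ or an override, meaning a user $u$ with $r_s(u)>\theta$, such that*

$$\mathrm{OPT}\le2\kappa\,f_{avg}(\pi^\circ)+(\kappa+K)\theta.$$

The policy $\pi^\circ$ knows $W$, so it serves only in the analysis. To pay for its next greedy seed, it repeatedly removes the first seed from an optimal plan for the current engaged set. If that seed has a small gain, the greedy seeds bought with its incentive earn at least about as much. If it has a large gain, $\pi^\circ$ selects it as an override.

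The third lemma removes the need to know $W$.

**Lemma 4.** *The policy $\pi^L$ runs in time $n^{\mathrm{poly}(1/\epsilon)}$. If $L\ge\mathrm{OPT}$, then with probability at least $1-\epsilon$ over the second sample, $f_{avg}(\pi^L)\ge f_{avg}(\pi)-\epsilon L$ for every $H$-stage policy $\pi$.*

We can now prove the main theorem.

**Theorem 3.** *For every $\epsilon>0$ and arbitrary seed costs, there is an adaptive policy that runs in time $n^{\mathrm{poly}(1/\epsilon)}$, never exceeds the budget, and has expected revenue at least $(1/2-\epsilon)\mathrm{OPT}$.*

*Proof:* One of the guesses satisfies $\mathrm{OPT}\le L\le2\,\mathrm{OPT}$. Fix it, and suppose that its two samples are accurate. This has probability at least $1-2\epsilon$. Since $\theta=\epsilon L$ and $\eta=\epsilon$, Lemma 3 gives

$$f_{avg}(\pi^\circ)\ge\big(1/2-O(\epsilon\log(1/\epsilon))\big)\mathrm{OPT}.$$

Each override has expected gain above $\theta$, so the expected number of overrides is at most $\mathrm{OPT}/\theta\le1/\epsilon$. By Markov's inequality, an $H$-th override occurs with probability at most $\epsilon$. Stop $\pi^\circ$ immediately after that override. By Lemma 2(b), this loses at most $\epsilon\,\mathrm{OPT}$ in expectation.

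The stopped policy is an $H$-stage policy, possibly with empty stages. By Lemma 4, $\pi^L$ loses at most a further $2\epsilon\,\mathrm{OPT}$.

By (1), $\mathrm{poly}(n,1/\epsilon)$ simulations estimate the revenue of every candidate within $\epsilon\mu\le\epsilon\,\mathrm{OPT}$, with probability at least $1-\epsilon$. Every candidate selects only useful users, whatever the samples are. It therefore respects the budget and has nonnegative revenue. The final ratio is $1/2-O(\epsilon\log(1/\epsilon))$, and rescaling $\epsilon$ completes the proof. □

**Corollary 1.** *For every fixed $\epsilon>0$, adaptive influence maximization with rational costs and a hard seed budget $B'$ has a polynomial-time $(1/2-\epsilon)$-approximation.*

*Proof:* Scale the costs and $B'$ to integer multiples of $n$, and set $B=B'+n$. Then $f(S,\phi)=g(S,\phi)$ whenever $c(S)\le B'$. A policy that selects only useful users spends less than $B$, and hence at most $B'$. Apply Theorem 3. □

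Lemma 3 also gives a guarantee without any lookahead.

**Corollary 2.** *Let $\pi^g$ repeatedly select a useful user whose ratio $r_s(v)/c(v)$ is at least $0.99$ times the maximum, until none is left. The better of $\pi^g$ and the best single seed is a $1/8$-approximation for arbitrary costs.*

*Proof:* Let $\theta$ be the expected revenue of the best single seed. By (3) and Lemma 2(a), $r_s(v)\le\theta$ at every reachable state. Thus $\pi^g$ follows a $(\theta,0.01)$-greedy rule, and the corresponding $\pi^\circ$ never overrides. It follows that $f_{avg}(\pi^g)\ge f_{avg}(\pi^\circ)$.

Take $\epsilon=0.38$ in Lemma 3, so that $K=3$ and $\kappa<1.63$. Then $\mathrm{OPT}\le7.9\max\{f_{avg}(\pi^g),\theta\}$. The margin between $7.9$ and $8$ absorbs sampling errors. □

### 5.3. Enhanced Results for Large Budgets

For $0<\delta<1/7$, call the budget *$\delta$-large* if every user $v$ satisfies

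$$c(v)\le\delta B\qquad\text{and}\qquad\mathbb E\big[(g(\{v\},\Phi)-\delta B)^+\big]\le\delta.$$

In this case we can treat incentives and engagement payments as advancing a single clock. The *truncated gain* of selecting $v$ is $X=\min\{|A\oplus v|-|A|,\delta B\}$. Let

$$x_A(v)=\mathbb E[X],\qquad\lambda_A(v)=\frac{x_A(v)}{c(v)+x_A(v)},\qquad\lambda_A=\max_v\lambda_A(v).$$

> **Algorithm 3.** Start with $\tau=0$. While $\tau<(1-2\delta)B$ and $A\ne\mathcal V$, select a user $v$ with $\lambda_A(v)\ge(1-\delta)\lambda_A$, observe $X$, and add $c(v)+X$ to $\tau$.

**Theorem 4.** *If the budget is $\delta$-large, Algorithm 3 can be implemented in time $\mathrm{poly}(n,1/\delta)$ with expected revenue at least $(1-7\delta)(1-1/e)\mathrm{OPT}$.*

The proof is in the appendix. By Theorem 2, the limit $1-1/e$ is optimal unless NP = RP.

## 6. Conclusion

Adaptive seed selection in incentivized social advertising admits the ratio $1/2-\epsilon$ for arbitrary costs. The approximation threshold is $1-1/e$ for the non-adaptive problem, and also for the adaptive problem in the large-budget limit. It remains open whether the general adaptive problem admits $1-1/e-\epsilon$, and whether $1/2-\epsilon$ can be reached in time polynomial in $1/\epsilon$.

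## 7. Appendix

### 7.1. Proof of Lemma 2

(a) In each realization, the users reachable from $u$ in $G-A'$ are also reachable from $u$ in $G-A$. Moreover, $(\beta-|A'|)^+\le(\beta-|A|)^+$. The claim follows from (3).

(b) If $|A'|\ge\beta$, the left side is zero and the right side is nonnegative. Otherwise, let $\pi'$ be optimal from $(A',\beta)$. Starting from $(A,\beta)$, select the seeds that $\pi'$ would select on the same realization, skipping any that are already engaged.

Let $S$ be the seeds chosen by $\pi'$ so far. Let $M'$ and $M$ be the sets reachable from $S$ in $G-A'$ and $G-A$, respectively. We have observed all edges leaving users in $M$, and $M'\subseteq M$. So we know everything $\pi'$ has observed, and the imitation is a valid policy. At the end, its additional revenue is at least

$$\min\{|M|,\beta-c(S)-|A|\}\ge\min\{|M'|,\beta-c(S)-|A'|\},$$

and the right side is the additional revenue of $\pi'$. Taking expectations proves the inequality.

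Setting $A'=A\oplus u$ and averaging gives (6). Comparing a state $s=(A,b)$ with $(\emptyset,b)$ gives $W(s)-f(s)\le W(\emptyset,b)\le\mathrm{OPT}$.

(c) Seed $v$ for free, and then imitate an optimal policy for $(A,\beta)$ on the same realization. Our engaged set always contains that policy's engaged set. Hence we know its observations and earn at least its revenue. Conditional on the cascade of $v$, the imitation is a policy for $(A\oplus v,\beta)$. This proves the first inequality.

For the second, apply the first at $A\oplus u$ and average. Both $(A\oplus u)\oplus v$ and $(A\oplus v)\oplus u$ consist of $A$ and the users reachable from $\{u,v\}$ in $G-A$, so they have the same distribution. □

### 7.2. Proof of Lemma 3

**The policy.** Besides its actual state $(A,b)$, the policy $\pi^\circ$ maintains:

- a *planning budget* $\beta\ge0$, initially $B$;
- a *reserve* $R$, initially $0$;
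- at most one *pending* user $u$, with an amount $p\in(0,c(u)]$ held for it. We set $p=0$ when nobody is pending, as is the case initially.

Its *free cash* is $F=b-\beta-R-p$.

The policy proceeds in rounds. A round begins at a state $s=(A,b)$ by setting $v=\gamma(s)$. If no user is useful, we interpret $c(v)$ as $\infty$. While $F<c(v)$, the policy performs the first applicable step below.

1. *Halt.* If $|A|\ge(1-\epsilon)\beta$, or if nobody is pending and $W(A,\beta)=|A|$, end the campaign.
2. *Release.* If $u$ is pending, decrease $p$ by $\min\{p,c(v)-F\}$. If $p$ reaches zero, $u$ ceases to be pending.
3. *Consult.* Otherwise, some user $u$ attains the maximum in (2) at $(A,\beta)$. Choose one by a fixed rule and decrease $\beta$ by $c(u)$. Using the new $\beta$:
   - (i) if $\Delta(u\mid A,\beta)>\theta$, select $u$ and end the round;
   - (ii) otherwise, if $c(u)>R+\epsilon^2\beta$, add $c(u)$ to $R$;
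   - (iii) otherwise, make $u$ pending with $p=c(u)$.

If the loop ends because $F\ge c(v)$, the policy selects $v$ and the round ends.

Step 3 leaves $F$ unchanged, so $F\ge0$ between steps. In step 3(i), the new $\beta$ is at most $b-c(u)$. Hence $r_s(u)\ge\Delta(u\mid A,\beta)>\theta$, and $u$ is an override.

The process is finite. Each consultation decreases $\beta$ by at least $c_{\min}$, each release clears the pending user or ends the loop, and each selection enlarges $A$.

**Step 3(ii) occurs at most $K$ times.** Let $R_1$ and $\beta_1$ be the values after its first occurrence, so that $R_1>\epsilon^2\beta_1$. The sum $\beta+R$ never increases. From then on,

$$R\le R_1+\beta_1<(1+\epsilon^{-2})R_1.$$

Each later occurrence at least doubles $R$. So $j$ occurrences imply $2^{j-1}<1+\epsilon^{-2}$, which gives $j\le K$.

**The potential.** Define

$$\Psi=\begin{cases}W(A,\beta)&\text{if nobody is pending},\\[2pt]Q(u\mid A,\beta)-\Big(1-\dfrac p{c(u)}\Big)\Delta(u\mid A,\beta)&\text{if }u\text{ is pending}.\end{cases}$$

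Initially $\Psi=\mathrm{OPT}$. We bound its decrease under each operation.

*Selecting $v$.* The values of $\beta$ and $p$ and the pending user do not change. By Lemma 2(a) and (c), $\Psi$ does not decrease in conditional expectation.

*Consulting.* Before the step, $\Psi$ equals $Q(u\mid A,\beta)$ for the new $\beta$. Case (i) therefore preserves $\Psi$ in conditional expectation, and case (iii) preserves it exactly. By (6), case (ii) decreases it by at most $\Delta(u\mid A,\beta)\le\theta$.

*Releasing.* Releasing an amount $z$ decreases the second expression for $\Psi$ by $z\,\Delta(u\mid A,\beta)/c(u)$. If $p$ reaches zero, passing to the first expression causes no further decrease, by (6).

We now compare this rate of decrease with the score of $v$. While $u$ is pending, $\beta$ and $R$ stay fixed and $A$ only grows. Thus $c(u)\le R+\epsilon^2\beta$ still holds, and $\Delta(u\mid A,\beta)\le\theta$ by Lemma 2(a). Since step 1 did not apply, $\beta-|A|>\epsilon\beta$. Using $b\ge\beta+R$, we obtain

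$$b-c(u)-|A|\ \ge\ \beta-|A|-\epsilon^2\beta\ \ge\ (1-\epsilon)(\beta-|A|).$$

By (3), it follows that

$$\min\{\theta,r_s(u)\}\ge(1-\epsilon)\,\Delta(u\mid A,\beta).$$

If no user is useful, this forces $\Delta(u\mid A,\beta)=0$, and releasing costs nothing. Otherwise, the greedy property gives

$$\frac{\Delta(u\mid A,\beta)}{c(u)}\le\kappa\,\frac{\min\{\theta,r_s(v)\}}{c(v)}.$$

A round begins with $F\ge0$, and releases never raise $F$ above $c(v)$. So the total amount released in a round is at most $c(v)$. All releases of the round together therefore decrease $\Psi$ by at most

$$\kappa\min\{\theta,r_s(v)\}.\tag{7}$$

If the round selects a user $w$, then (7) is at most $\kappa\,r_s(w)$, because either $w=v$ or $r_s(w)>\theta$. In the single round that halts, the decrease from releases is at most $\kappa\theta$. Over the whole campaign, the expected decrease from releases is thus at most $\kappa f_{avg}(\pi^\circ)+\kappa\theta$.

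**The final value.** Suppose the policy halts at $s$ because $|A|\ge(1-\epsilon)\beta$. Since $b\ge\beta$, we have $f(s)\ge(1-\epsilon)\beta\ge(1-\epsilon)\Psi$. Otherwise it halts with $\Psi=|A|=f(s)$. In both cases $\Psi\le\kappa f(s)$.

Summing the expected changes of $\Psi$ gives

$$\mathrm{OPT}-\big(\kappa f_{avg}(\pi^\circ)+\kappa\theta\big)-K\theta\ \le\ \mathbb E[\Psi_{\rm final}]\ \le\ \kappa f_{avg}(\pi^\circ),$$

which is the claimed inequality. □

### 7.3. Proof of Lemma 4

**$U_h$ dominates every $h$-stage policy.** Put $m_j=\max_tP^j_t$. The value $P^j_t$ is determined by $s_0,\dots,s_t$ and is at most $m_j$. Hence (5) gives $P^j_t\le0$ for all $j\ge1$.

The term subtracted in (5) is a martingale in $t$. By optional stopping, every stopping time $\sigma\le n$ satisfies

$$\mathbb E[P^0_\sigma]=U_h(s)+\mathbb E[P^k_\sigma]\le U_h(s).\tag{8}$$

By (4), (8) and induction on $h$, the value $U_h(s)$ is at least the expected additional revenue of any $h$-stage policy from $s$. In particular, $U_h\ge0$ and $D_h\ge0$.

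**Every path contains a good time to stop.** Suppose $D_h\le2L$ at all states. For $j\ge1$ we have $m_j\le0$, so $P^{j+1}_t\ge P^j_t$ and $m_1\le m_2\le\cdots$. The sum in $P^0_t$ is nondecreasing in $t$, so $m_0-P^0_n\le2L$. At time $n$ the whole path is known, and therefore

$$0\ge P^{k+1}_n=P^0_n-m_0-\sum_{j=1}^km_j\ge-2L-k\,m_k.$$

Thus on every path

$$\max_tP^k_t\ge-2L/k.\tag{9}$$

To justify the assumption on $D_h$, write $W^+(s)=W(s)-f(s)$, which is at most $L$ by Lemma 2(b). We show by induction that $U_h\le W^++2hL/k$ for $h\le H$. The case $h=0$ is immediate.

By (2), $r_s(u)+\mathbb E[W^+(s\oplus u)]\le W^+(s)$ for every useful $u$. The induction hypothesis then gives $D_h\le W^++2(h-1)L/k\le2L$, so (9) holds. The same Bellman inequality, applied along the greedy path, gives $\mathbb E[P^0_\sigma]\le W^+(s)+2(h-1)L/k$ for every stopping time $\sigma$. Let $\sigma$ be the first time with $P^k_\sigma\ge-2L/k$. The equality in (8) now completes the induction.

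**Accurate estimates suffice.** Suppose every estimate used by Algorithm 2 has error at most $L/k$. By (9), the test in step 1 succeeds at some time $\sigma\le n$, and then $P^k_\sigma\ge-4L/k$. By (8), $\mathbb E[P^0_\sigma]\ge U_h(s)-4L/k$. Step 2 loses at most another $2L/k$.

By induction, the last $h$ stages earn at least $U_h(s)-6hL/k$ in expectation when started from $s$. Hence $f_{avg}(\pi^L)\ge U_H(\emptyset,B)-\epsilon L$, as required.

**Computing the estimates.** Draw $N$ realizations once. Given a history ending at $(A,b)$, each realization determines a continuation through its edges in $G-A$. Replace each expectation in (4) and (5), including each $r_s(u)$, by the average over these continuations.

A history has at most $n+1$ states, so there are at most $Hk\,2^{O(n^2)}$ such expectations. Their exact integrands have absolute value at most $(n+2)L$. Indeed, a realized gain is at most $n\mu\le nL$, while $r_s(u)\le L$ and $U_h\le2L$. Also $0\le P^0_t\le(n+2)L$, and $-(n+2)L\le P^1_t\le P^j_t\le0$ for $j\ge1$.

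Let $N=O(n^2\zeta^{-2}(n^2+\log(Hk/\epsilon)))$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ the sample average of every exact integrand is within $\zeta L$ of its mean.

On this event, errors propagate deterministically. Suppose $U_{h-1}$ is estimated everywhere within $e_{h-1}L$, where $e_0=0$. Then the options in (4) and the values $P^0_t$ have error at most $(e_{h-1}+(n+2)\zeta)L$. Each step of the recursion in (5) at most doubles the error and adds $\zeta L$. So all errors at level $h$, including that of $U_h$, are at most $e_hL$, where

$$e_h=2^{k+1}\big(e_{h-1}+(n+3)\zeta\big).$$

It follows that $e_H\le2^{(k+2)H}(n+3)\zeta$. Choosing $\zeta=2^{-(k+2)H}/(k(n+3))$ makes every error at most $L/k$.

Estimates are evaluated on demand, by a recursion of depth $O(Hk)$ with $O(nN)$ calls at each node. Since $Hk=O(\epsilon^{-5})$ and $N=\mathrm{poly}(n)\,2^{O(Hk)}$, the running time is $n^{\mathrm{poly}(1/\epsilon)}$ for every guess $L$. □

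### 7.4. Proof of Theorem 4

As in Section 5.1, a sample of size $\mathrm{poly}(n,1/\delta)$ implements the selection rule at all states with probability at least $1-\delta$. Condition on such a sample.

Let $A_t$, $X_t$ and $\tau_t$ be the engaged set, the truncated gain and the clock at step $t$. Each step advances the clock by at most $2\delta B$, so the final clock is at most $B$. Both the number of engagements and $B-c(S)$ are therefore at least $\sum_tX_t$, and so is the revenue. If all users become engaged early, we append for the analysis dummy steps of length $\delta B$, with zero gain and zero $\lambda$-value.

**An upper bound on $W$.** A user $v\notin A$ creates at least one new engagement, and truncation loses at most $\delta$ in expectation. Hence

$$(1-\delta)\,\mathbb E\big[|A\oplus v|-|A|\big]\le x_A(v)\le\frac{\lambda_A}{1-\lambda_A}\,c(v).\tag{10}$$

The values $x_A(v)$ and $\lambda_A$ do not increase as $A$ grows. Suppose an optimal policy from $(A,B)$ spends $z$ on seeds in expectation. Then (10) and the bound $W(A,B)\le B-z$ give

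$$(1-\delta)\big(W(A,B)-|A|\big)\le\min\Big\{\frac{\lambda_Az}{1-\lambda_A},\,B-z\Big\}\le\lambda_AB.\tag{11}$$

**A differential inequality.** Let $\ell_t$ be the value $\lambda_{A_{t-1}}(v)$ of the user selected in step $t$. For $0<y\le(1-2\delta)B$, let $T(y)$ be the first step with $\tau_{T(y)}\ge y$. Define the piecewise linear function

$$J(y)=\int_0^y\mathbb E[\ell_{T(z)}]\,dz.$$

Given the history before step $t$, the variables $X_t$ and $\ell_t(\tau_t-\tau_{t-1})$ have the same mean. That history also determines whether $t\le T(y)$. So, except at finitely many $y$,

$$\mathbb E\Big[\sum_{t\le T(y)}X_t\Big]=J(y)+\mathbb E\big[\ell_{T(y)}(\tau_{T(y)}-y)\big]\in\big[J(y),\ J(y)+2\delta BJ'(y)\big].\tag{12}$$

By Lemma 2(c), $W(A_t,B)$ is a submartingale, so $\mathrm{OPT}\le\mathbb E[W(A_{T(y)},B)]$. Moreover, $\lambda_{A_{T(y)}}\le\ell_{T(y)}/(1-\delta)$. Combining these facts with (10), (11) and (12) gives

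$$(1-\delta)\mathrm{OPT}\le\mathbb E\Big[\sum_{t\le T(y)}X_t\Big]+B\,\mathbb E[\lambda_{A_{T(y)}}]\le J(y)+\frac{1+2\delta}{1-\delta}\,BJ'(y).$$

Integrate this inequality from $J(0)=0$ up to $y=(1-2\delta)B$. Since $(1-\delta)(1-2\delta)/(1+2\delta)\ge1-5\delta$, the expected revenue is at least

$$J\big((1-2\delta)B\big)\ge(1-\delta)\big(1-e^{-(1-5\delta)}\big)\mathrm{OPT}\ge(1-6\delta)(1-1/e)\mathrm{OPT}.$$

The last step uses the concavity of $1-e^{-x}$. The revenue is nonnegative even if the sample is inaccurate, so accounting for that event gives the factor $1-7\delta$. □
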